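# MaxiMin Active Learning with the Gaussian Kernel Needs $N^{4/5}$ Labels at Its Best Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

MaxiMin active learning requests the label that is hardest to interpolate. Karzand and Nowak proved that with the Laplace kernel, at any bandwidth, it locates $k$ thresholds among $N$ points on a line using $O(k\log N)$ labels. This paper shows that the guarantee does not extend to the Gaussian kernel, however the bandwidth $h$ is chosen. For a uniformly random pool, the worst-case label complexity is
$$\min\{N,\ 1/h+(Nh)^4\}$$
up to logarithmic factors, simultaneously for all $h>0$. The best bandwidth therefore needs about $N^{4/5}$ labels, already for an interval classifier. At a fixed bandwidth the learner becomes trapped at one threshold, and it leaves a constant-length interval around the other unlabeled for a nearly linear number of queries.

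## 1 Introduction

Active learning aims to reduce labeling effort by choosing examples adaptively. For models that interpolate their training data, Karzand and Nowak [1] proposed a simple rule. Give each unlabeled example the label that yields the smaller interpolation norm, and query the example for which that norm is largest. Their main guarantee for kernel machines is that, in one dimension and with the Laplace kernel, this *MaxiMin* rule is a binary search [1, Corollary 2].

They also give evidence that other radial kernels behave similarly. With three well-separated labeled points, the score between two opposite labels peaks at the zero of the interpolant [1, Proposition 3]. The proof treats the kernels $\exp(-|x-x'|^p/h)$, which include the Gaussian. It is natural to ask whether the logarithmic label complexity carries over, at least after tuning the bandwidth.

We determine the label complexity for the Gaussian kernel and find three behaviors.

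- With a wide kernel, labels near one threshold raise the scores of their neighbors so quickly that the second threshold is ignored.
- With a narrow kernel, the learner covers the whole domain at roughly the scale of the bandwidth before it locates any threshold.
- The two costs balance at $h\approx N^{-4/5}$, where about $N^{4/5}$ labels are necessary and sufficient.

Later guarantees for active learning with overparameterized models [2, 3] concern different query rules. We know of no earlier label complexity bound for MaxiMin with the Gaussian kernel. The score resembles that of $f/P$-greedy interpolation [4], although that method sees the target values before choosing a point. The closest negative result is due to Yarotsky [5], who showed that optimization by expected improvement can cluster at one point and be inconsistent for a fixed Gaussian kernel. It is also known that the conditional variance of this kernel can collapse far from the data [6, 7]. Our problem requires finding how long a trap lasts on a finite pool, uniformly in the bandwidth.

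The proofs rest on a two-sided bound on conditional correlations and on an exact sign pattern for the interpolation error of a jump. Both are derived by classical methods of total positivity [8], and the second starts from an argument of Chebyshev–Markov–Stieltjes type. Other bounds on the underlying exponential determinants appear in [9, 10].

## 2 The MaxiMin Criterion

### 2.1 Pool-based active learning

Let $\mathcal X\subset[0,1]$ be a pool of $N$ points. Let $\Delta$ be an upper bound on the distance between consecutive points of $\mathcal X\cup\{0,1\}$. A target $y:\mathbb R\to\{-1,+1\}$ changes sign at finitely many *thresholds* in $(0,1)\setminus\mathcal X$. The class $\mathcal Y_k$ consists of targets with at most $k$ pieces in $[0,1]$, each of length at least $1/(4k)$.

As in the one-dimensional analysis of [1], the learner starts by labeling the two extreme pool points and the point closest to $1/2$. We write $L_n=\{x_1,\dots,x_n\}$ for the first $n$ labeled points. A *gap* of a finite set $L$ is an open interval between consecutive points of $L$. We abbreviate $L\cup\{x\}$ and $L\setminus\{x\}$ by $L+x$ and $L-x$.

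### 2.2 Minimum norm interpolation and the score

Let $\mathcal H$ be the reproducing kernel Hilbert space of
$$K(x,x')=\exp\big(-(x-x')^2/2h^2\big).$$
For any function $g$, let $I_Lg$ be the minimum norm interpolant of its values on $L$. Define the conditional kernel, standard deviation and normalized residual by
$$G_L(\cdot,v)=K(\cdot,v)-I_LK(\cdot,v),\qquad \sigma_L(u)^2=G_L(u,u),\qquad s_L[g](u)=\frac{|g(u)-I_Lg(u)|}{\sigma_L(u)}.$$
The Schur complement formula gives
$$\|I_{L+u}\,g\|^2=\|I_Lg\|^2+s_L[g](u)^2. \tag{1}$$
Hence, with $f=I_Ly$, the function norm score of [1] selects an unlabeled pool point that maximizes
$$\mu_L(u)=\min_{\ell=\pm1}\frac{|\ell-f(u)|}{\sigma_L(u)}. \tag{2}$$
We denote the maximum by $M(L)$. Arithmetic is exact, and ties are broken by any fixed rule.

### 2.3 Label complexity

A threshold is *located* when both adjacent pool points are labeled. Let $T_h(y)$ be the number of labels used when all thresholds have been located.

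In each of our lower bounds, some threshold lies in a gap that contains an unlabeled point. Moving the threshold across that point does not change the run. The lower bounds therefore apply to every classifier built from the labels that must be correct on the whole pool, including $\operatorname{sign}f$.

## 3 MaxiMin Active Learning with the Gaussian Kernel

The main message is summarized by the following corollary of Theorem 2. The notation $\widetilde\Theta$ hides powers of $\log N$.

**Corollary 1.** *Fix $k\ge3$ and draw the pool independently and uniformly from $[0,1]$. With probability tending to one,*
$$\inf_{h>0}\ \max_{y\in\mathcal Y_k}T_h(y)=\widetilde\Theta(N^{4/5}).$$

### 3.1 Wide kernels

The first theorem applies to every pool, and to every target with two thresholds in the stated ranges.

**Theorem 1 (Trapping).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $h\ge C_0\sqrt\Delta$, and let $y$ have exactly two thresholds, $t_1\in[0.1,0.3]$ and $t_2\in[0.7,0.9]$. For every $3\le n\le c_0/\Delta$, one of the thresholds lies in a gap of $L_n$ that contains a pool point and has length at least $c_0\min(1,h^2)$.*

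For an equally spaced pool and fixed $h$, the uncertainty about one threshold thus stays bounded below for $\Omega(N)$ queries. Random sampling reduces it to $O(1/n)$ in expectation after $n$ queries. The proof appears in Appendix B.

### 3.2 Arbitrary bandwidths

**Theorem 2 (Label complexity).** *Fix $k\ge3$ and draw the pool independently and uniformly from $[0,1]$. Put $\Phi(h)=\min\{N,\,1/h+(Nh)^4\}$. There is a constant $C$ such that, with probability tending to one, for all $h>0$,*
$$\frac{\Phi(h)}{\log^CN}\ \le\ \max_{y\in\mathcal Y_k}T_h(y)\ \le\ \Phi(h)\log^CN.$$
*The lower bound is attained by targets with two thresholds.*

The fourth power has the following informal explanation. There are $a=Nh$ pool points per bandwidth. Labeling the $j$-th closest point to a threshold multiplies the local score by roughly $a/\sqrt j$, so the score reaches $e^{\Theta(a^2)}$. After that, each further label attenuates it only by a factor $e^{-\Theta(1/a^2)}$. Escaping takes about $a^4$ labels. The proof appears in Appendix C.

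## 4 Properties of Gaussian Interpolation

From now on we divide all lengths by $h$. The kernel has bandwidth one, the pool lies in $[0,R]$ with $R=1/h$, and its spacings are at most $\delta=\Delta R$. The letters $c,C$ denote positive constants that may change between occurrences.

We use Descartes' rule of signs [8]. A nonzero exponential sum has no more real zeros, counted with multiplicity, than its ordered coefficients have sign changes. The same holds for the Laplace transform of a compactly supported step function and its successive values. Also, $D(X,Y)=\det[e^{x_iy_j}]$ is positive for increasing tuples $X,Y$.

### 4.1 Conditional correlations

For $u,v\notin L$, define $r_L$ and $\theta_L\in[0,\pi/2]$ by
$$r_L(u,v)=\cos\theta_L(u,v)=\frac{|G_L(u,v)|}{\sigma_L(u)\sigma_L(v)}.$$

**Proposition 1.** *Let $|L|=n$, and suppose $L$ cuts $[u,v]$ into intervals of lengths $g_0,\dots,g_j$. Then*
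$$\exp\Big(-\frac12\sum_ig_i^2\Big)\ \le\ r_L(u,v)\ \le\ \exp\Big(-\frac{(u-v)^2}{2(n+1)}\Big).$$
*In particular, $\sin^2\theta_L(u,v)\le\sum_ig_i^2$.*

The bounds coincide when $L$ divides $[u,v]$ into $n+1$ equal parts. The lower bound shows that a densely labeled stretch transmits correlation over a long distance.

*Proof.* Let $X,Y$ list $L+u$ and $L+v$ in increasing order. Then
$$r_L(u,v)=D(X,Y)\big/\sqrt{D(X,X)D(Y,Y)}.$$
Subtracting the means $\bar x,\bar y$ from the tuples divides $D(X,Y)$ by $e^{(n+1)\bar x\bar y}$. So $r_L$ equals $e^{-(n+1)(\bar x-\bar y)^2/2}$ times the same ratio for the centered tuples. That ratio is at most one by the Cauchy–Schwarz inequality for Gram determinants. Since $\bar x-\bar y=(u-v)/(n+1)$, the upper bound follows.

For the lower bound, let $H_{il}=\partial_{x_i}\partial_{y_l}\log D$. Form $X',Y'$ by slightly increasing $x_i$ and $y_l$. By the Desnanot–Jacobi identity, $D(X,Y)D(X',Y')-D(X',Y)D(X,Y')$ is a product of two positive determinants. Hence $H_{il}\ge0$. Translating $Y$ shows that $\sum_l\partial_{y_l}\log D=\sum_ix_i$, so the rows of $H$ sum to one. Likewise its columns sum to one, and therefore $\|H\|_{2\to2}\le1$. With $Z=Y-X$,
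$$-2\log r_L(u,v)=\int_0^1\!\!\int_0^1Z^{\mathsf T}H(X+sZ,X+s'Z)\,Z\,ds\,ds'\le\|Z\|_2^2 .$$
The nonzero entries of $Z$ are the $g_i$. ∎

### 4.2 The residual of a jump

Write $\mathcal Gg(x)=(2\pi)^{-1/2}\int K(x,z)g(z)\,dz$, and let
$$\psi_t=\mathbf 1_{(t,\infty)}-\mathcal G\mathbf 1_{(t,\infty)}.$$
A target with thresholds $t_i$ decomposes as
$$y=\mathcal Gy+2\sum_i\pm\psi_{t_i}. \tag{3}$$
The first term contributes little to the score. The residuals of the others have a rigid sign pattern.

**Proposition 2.** *Let $t,u\notin L$ be distinct, with $j$ points of $L$ between them. Then*
$$(-1)^j\operatorname{sign}(u-t)\,\big(\psi_t-I_L\psi_t\big)(u)\ge0.$$

It follows that the contribution of a threshold decreases with distance on either side, whatever has been labeled. The proof and its consequences appear in Appendix A.

## 5 Conclusion and Future Work

With the Gaussian kernel, MaxiMin saves only a factor of about $N^{1/5}$ over labeling a random pool in full. The exponential savings proved in [1] thus depend on the choice of kernel, and bandwidth tuning cannot recover them.

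Our upper bound concerns locating the thresholds, after which the nearest labeled neighbor classifies the pool correctly. We have not bounded the time until the sign of the Gaussian interpolant is itself correct. The data-based score of [1] and the effect of adding a ridge term are also left open.

## Appendix A. Scores near a threshold

### A.1 Elementary identities

Let $n=|L|$. Adding a point $x$ gives
$$I_{L+x}g=I_Lg+(g-I_Lg)(x)\frac{G_L(\cdot,x)}{\sigma_L(x)^2},\qquad \sigma_{L+x}(u)=\sigma_L(u)\sin\theta_L(u,x). \tag{4}$$
Consequently,
$$s_{L+x}[g](u)\le\frac{s_L[g](u)+s_L[g](x)}{\sin\theta_L(u,x)},\qquad \mu_{L+x}(u)\le\frac{\mu_L(u)+s_L[y](x)}{\sin\theta_L(u,x)}. \tag{5}$$
By Descartes' rule, $G_L(u,v)$ has sign $(-1)^j$, where $j$ counts the points of $L$ between $u$ and $v$. Applying this to $G_{L+u}(v,p)$ gives
$$r_L(v,p)\le r_L(v,u)\,r_L(u,p)\qquad(v<u<p). \tag{6}$$

Since $s_L[K(\cdot,z)](u)\le r_L(u,z)$, Proposition 1 gives
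$$s_L[\mathcal Gg](u)\le\frac1{\sqrt{2\pi}}\int e^{-(u-z)^2/2(n+1)}|g(z)|\,dz\le\sqrt{n+1}\,\sup|g|. \tag{7}$$
Put $b_{L,t}=s_L[\psi_t]$. We omit subscripts that are clear from context. For a threshold $t$ of $y$, (3) and (7) yield
$$\big|s_L[y](u)-2b_t(u)\big|\le A(u):=2\sum_{t_i\ne t}b_{t_i}(u)+\sqrt{n+1}. \tag{8}$$

We will often move thresholds within their gaps. The resulting target $y'$ has the same interpolant $f$ and satisfies (8) with the moved thresholds. Moreover, $\mu_L(u)\le s_L[y'](u)$, with equality if $y'(u)f(u)\ge0$.

### A.2 The sign pattern (Proof of Proposition 2)

**Lemma 1.** *Let $x_0<\dots<x_n$ differ from $t$, with exactly $m$ of them less than $t$. Let $z_1<\dots<z_n$, with at most $m$ less than $t$ and at most $n+1-m$ greater than $t$. Suppose $\alpha\ne0$ and $F=\sum_i\alpha_iK(x_i,\cdot)$ vanishes at every $z_j$. Then the $\alpha_i$ strictly alternate in sign. If they are normalized so that $(-1)^{i-m}\alpha_i>0$, then $\sum_i\alpha_i\psi_t(x_i)\ge0$.*

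*Proof.* Alternation follows from Descartes' rule. Let $F_+$ and $F_-$ be the parts of $F$ with $i\ge m$ and $i<m$. Then
$$\sqrt{2\pi}\sum_i\alpha_i\psi_t(x_i)=\int_{-\infty}^tF_+-\int_t^\infty F_-.$$
By reflection, it suffices to prove that $F_+(z)\ge0$ whenever at most $m$ zeros of $F$ are less than $z$. After a translation and the removal of positive factors, we may take $z=0$ and $F(v)=\sum_i\alpha_ie^{x_iv}$.

**Step 1:** Suppose $F(0)=0$, and put $\beta_i=\sum_{l\ge i}\alpha_l$. Then
$$F(v)=v\sum_{i=1}^n\beta_i\int_{x_{i-1}}^{x_i}e^{sv}\,ds.$$
The sum has $n-1$ real zeros, so $\beta_1,\dots,\beta_n$ strictly alternate. Since $\beta_n=\alpha_n$, each has the sign of the corresponding $\alpha_i$. Together with $\beta_0=\beta_{n+1}=0$, this gives $F_+(0)=\beta_m\ge0$.

**Step 2:** For $F(0)\ne0$ we induct on $n$. The cases $m\ge n$ are immediate. If $m<n$, then $z_n>0$. Let $F^a$ have exponents $x_0,\dots,x_{n-1}$ and zeros $z_1,\dots,z_{n-1}$. Let $F^b$ have all the exponents and zeros $z_1,\dots,z_{n-1},0$. Normalize both by the same sign rule.

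These two sums span the space of sums vanishing at $z_1,\dots,z_{n-1}$, so $F=aF^a+bF^b$. The top coefficient shows that $b>0$. The point $z_n$ lies beyond all zeros of $F^a$ and $F^b$, whose top coefficients have opposite signs. Thus $F(z_n)=0$ forces $a>0$. Induction and Step 1 give $F_+(0)\ge0$. ∎

Proposition 2 follows by taking $\{x_i\}=L+u$ and $\{z_j\}=L$, because then $\sum_i\alpha_ig(x_i)=\alpha_u(g-I_Lg)(u)$ for every $g$. ∎

### A.3 The strength of a threshold

Fix $t$ and let $(q,p)$ be the gap of $L$ containing it. For $x\in L$ put $\gamma_x=b_{L-x,t}(x)$, and define the *strength*
$$S(L)=\max_{x\in L}\gamma_x .$$
In particular, $S(L+x)\ge b_{L,t}(x)$.

**Lemma 2.** *The following statements and their mirror images hold.*

*(a) Write $r=\cos\theta=r_L(u,x)$. For any finite $L$,*
$$b_{L+x}(u)\sin\theta=\begin{cases}b_L(u)+r\,b_L(x),&x<t<u,\\ b_L(u)-r\,b_L(x),&t<u<x,\\ r\,b_L(x)-b_L(u),&t<x<u.\end{cases}$$

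*(b) If $t<x<u$, then $b_L(u)\le r_L(x,u)b_L(x)$. Also, $b_L(u)\le r_L(t,u)/\sigma_L(t)$.*

*(c) For $u>t$, $b_L(u)\ge\gamma_q\cot\theta_{L-q}(u,q)$. For $u>p$, $b_L(u)\le\gamma_p\cot\theta_{L-p}(u,p)$.*

*(d) Suppose $p-q\le1/10$. Then $\min(\gamma_p,\gamma_q)\ge S/2$. If $p=p_1<p_2<\cdots$ are the labeled points to the right of $t$, and $Q_i=(L\cap(-\infty,q))\cup\{p_1,\dots,p_{i-1}\}$, then*
$$S\ge\frac14\prod_i\frac1{\sin\theta_{Q_i}(q,p_i)}\ge\frac1{4(p-q)}.$$

*(e) If $x\in L$ and $x>t$, then $b_L(u)\tan\theta_{L-x}(u,x)$ is nondecreasing on each gap to the right of $x$.*

*Proof.* Let $e=\psi_t-I_L\psi_t$. Part (a) is (4), with the signs supplied by Proposition 2. Its third case gives the first claim of (b). The function $e$ jumps by one at $t$, from a nonpositive to a nonnegative value, so $|e(t\pm)|\le1$. Letting $x\downarrow t$ gives the second claim. Part (c) is (a) applied to $L-q$ and $L-p$.

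For (d), remove two points $x,x'$ from $L$ and express $\gamma_x,\gamma_{x'}$ by (a). If they are on the same side of $t$ and $x$ is closer, this gives $\gamma_x\ge\gamma_{x'}$. If they are on opposite sides, it gives $\gamma_x\ge r_{L-x-x'}(x,x')\gamma_{x'}$. Proposition 1 now yields the first claim.

Next, the first case of (a) gives $b_{Q_1}(p)\ge\psi_t(p)>0.46$. Hence $b_{Q_1+p}(q)\ge0.46\cot\theta_{Q_1}(q,p)$. Adding each further $p_i$ multiplies $b(q)$ by at least $1/\sin\theta_{Q_i}(q,p_i)$, which proves the product bound.

For (e), let $u<v$ lie in such a gap. Apply Lemma 1 with $\{x_i\}=L-x+u+v$ and $\{z_j\}=L$. The coefficient $\alpha_u$ has the sign opposite to $e(u)$, while $\alpha_v$ has the sign of $e(v)$. So $|\alpha_ve(v)|\ge|\alpha_ue(u)|$. The same functional annihilates $G_{L-x}(\cdot,x)$, so $|\alpha_vG_{L-x}(v,x)|=|\alpha_uG_{L-x}(u,x)|$. Thus $|e/G_{L-x}(\cdot,x)|$ is nondecreasing on the gap. By (4), it is a constant multiple of the function in (e). ∎

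### A.4 Local regularity

**Lemma 3.** *Let $u,v,x\notin L$ be distinct and $n=|L|$.*

*(a) If $|u-x|,|v-x|\le1/5$, then $\sin\theta_L(u,x)/|u-x|$ and $\sin\theta_L(v,x)/|v-x|$ are within a factor of two.*

*(b) If $L+x\subset[0,R]$ and $n\ge64R^2$, then $\sin\theta_L(u,x)\le12|u-x|/\sqrt n$.*

*(c) The function $\sigma_L$ is log-concave on each gap.*

*Proof.* By [11], $\mathcal H$ consists of the functions $e^{-(z-x)^2/2}F(z-x)$ with $F(z)=\sum a_jz^j$ and finite squared norm
$$\sum_j j!\,a_j^2=\frac1\pi\int_{\mathbb C}|F(z)|^2e^{-|z|^2}\,d^2z.$$
Let $\mathcal H_L$ be the subspace vanishing on $L$. Division by $z-x$ is an operator $\mathcal D:\mathcal H_{L+x}\to\mathcal H_L$ of norm at most one. Let $\phi_u=G_L(\cdot,u)/\sigma_L(u)$. Since $\sigma_{L+x}(u)$ is the norm of evaluation at $u$ on $\mathcal H_{L+x}$, (4) gives
$$\kappa(u):=\sin\theta_L(u,x)/|u-x|=\|\mathcal D^*\phi_u\|.$$
Under the hypothesis of (a),
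$$|\kappa(u)-\kappa(v)|\le\min_\pm\|\phi_u\pm\phi_v\|\le\theta_L(u,x)+\theta_L(v,x)\le\tfrac{\pi}{10}\big(\kappa(u)+\kappa(v)\big).$$
This proves (a).

For (b), let $F$ correspond to a unit vector of $\mathcal H_L$. It has $n$ zeros in $|z|\le\sqrt n/8$, and $|F|\le e^{n/2}$ on $|z|=\sqrt n$. Each corresponding Blaschke factor of the larger disc has modulus at most $1/3$ on the smaller disc. There, the maximum principle gives $|F|^2\le(e/9)^n<1/2$. At least half the squared norm therefore lies outside the smaller disc, and $\|zF\|^2\ge n/128$. Thus $\|\mathcal D\|\le12/\sqrt n$.

For (c), $\sigma_L(u)^2$ is proportional to the determinant of the kernel matrix of $L+u$. By the Karlin–McGregor formula [12], this is the probability that independent unit-time Brownian bridges, each returning to its starting point in $L+u$, never meet. That event is convex jointly in the ordered starting points and the centered bridges. Marginals of log-concave functions are log-concave [13], so discretizing time and passing to the limit proves (c). ∎

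**Lemma 4.** *Let $\|g\|\le e^\Lambda$ with $\Lambda\ge1$. Let $J\subset[0,R]$ be a closed interval of length at least $\ell$, where $\ell\le1$, and suppose $|g|\le5$ on $J\cap\mathcal X$. If $\delta\Lambda^2\le c\ell$ for a small absolute constant $c$, then $g$ changes by at most $1/4$ between consecutive pool points of $J$.*

*Proof.* The reproducing property gives $|g^{(j)}|\le\|g\|\sqrt{2^jj!}$. On a subinterval of length $\ell$ containing the two points, a Taylor polynomial $P$ of degree $d\le C\Lambda$ therefore approximates $g$ within $1/20$. Markov's inequality states that $\max|P'|\le(2d^2/\ell)\max|P|$. Every point of the subinterval is within $\delta$ of one of its pool points, so $\max|P|\le6$. The change in $g$ is then at most $1/10+12d^2\delta/\ell\le1/4$. ∎

### A.5 A point with a large score

A large residual need not give a large MaxiMin score, because $f(u)$ might be close to the wrong label. The next lemma shows that this cannot happen at all nearby points.

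**Lemma 5.** *There is an absolute constant $C_*$ with the following property. Let $C_*\delta\le w\le1/10$. Suppose that $t$ is the only threshold in the gap $(q,p)$, that $p-q\le1/10$, and that $\max L>p+nw$. Then there are an unlabeled pool point $u$ and an endpoint $x\in\{q,p\}$ with*
$$\mu_L(u)\ge\tfrac12S(L)\cot\theta_{L-x}(u,x)-A(u),$$
*such that one of the following holds:*

*(i) $u\in(q,p)$;*

*(ii) $x=q$, $u>p$, and the labeled points $p_1,\dots,p_j$ in $(q,u)$ cut $[q,u]$ into $j+1$ intervals of length at most $w$.*

*Proof.* Suppose first that $(q,p)$ contains a pool point $u$. Move $t$ to $t'\in(q,p)$ so that $\mu_L(u)=s_L[y'](u)$. On $L$, the difference $\psi_t-\psi_{t'}$ agrees with a function of norm at most $|t-t'|\le1/10$. Since $S\ge5/2$, the strength of $t'$ is at least $S/2$. Now apply (8) and Lemma 2(c,d).

Otherwise $p-q\le\delta$. Let $j$ be the first index with $p_{j+1}-p_j>w$, and put $e=\psi_t-I_L\psi_t$. For $u>p$, (3) gives
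$$\mu_L(u)\ge\frac{2\min(|e(u)|,|e(u)-1|)}{\sigma_L(u)}-A(u).$$
The first term is at least $b_L(u)$ unless $e(u)\in[1/2,2]$. By Lemma 2(c,d), it suffices to find a pool point in $(p_j,p_j+w]$ where $e\notin[1/2,2]$. If $j=1$, any such point works, by Proposition 2.

Let $j\ge2$ and suppose that none works. Put $m=2^{22}$ and $C_*=2m^2$. For $i=1,2,3$, choose pool points with $u_i-p_j\in[m^{i-1}\delta,2m^{i-1}\delta]$. With $L'=L-p_j-p_{j-1}$, at these points
$$e(u)=\sigma_{L'}(u)\cdot\sin\theta_{L'}(u,p_j)\cdot\big[b_L(u)\sin\theta_{L-p_{j-1}}(u,p_{j-1})\big].$$
From $u_1$ to $u_2$, the middle factor grows by at least $m/4$, by Lemma 3(a). The bracket shrinks by at most a factor of two, by Lemma 2(e) and Proposition 1. Hence $\sigma_{L'}(u_2)/\sigma_{L'}(u_1)\le32/m$. Log-concavity then gives $\sigma_{L'}(u_3)/\sigma_{L'}(u_2)\le(32/m)^3$.

From $u_2$ to $u_3$, each sine grows by at most $4m$, and $b_L$ does not increase. Thus $e(u_3)/e(u_2)\le16m^2(32/m)^3<1/4$, a contradiction. ∎

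## Appendix B. Wide kernels (Proof of Theorem 1)

Let $J_i$ be the current gap containing $t_i$. Fix a small absolute $\varepsilon>0$. The constants $c,C,c_1,C_1$ below do not depend on it. Put
$$\eta=\varepsilon\min(R,1/R),\qquad \omega=\min(1,R/\sqrt n),\qquad w=C_*\delta,\qquad B=\sqrt{n+1}.$$
Choose $c_0$ small and $C_0$ large in terms of $\varepsilon$. Then, for $3\le n\le c_0/\Delta$,
$$\delta<\eta,\qquad (n+1)w\le\varepsilon R,\qquad (n+1)w^2\le\varepsilon^2\omega^2. \tag{9}$$
For conditioning sets of between $n-2$ and $n+1$ points, with all points in $[0,R]$, Proposition 1 and Lemma 3(b) give
$$\sin\theta(u,v)\le C\omega,\qquad \sin\theta(u,v)\le C\varepsilon\omega\ \text{ if }|u-v|\le\eta,\qquad \sin\theta(u,v)\ge c\omega\ \text{ if }|u-v|\ge\tfrac R{50}. \tag{10}$$

We show that one of $J_1,J_2$ stays longer than $\eta$. This suffices, since $\eta>\delta$ and $h\eta=\varepsilon\min(1,h^2)$. Let $\tau$ be the first time one of them has length at most $\eta$. By symmetry, assume it is $J_1$. Strengths below refer to $t_1$.

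**Step 1: If $|J_1|\le\eta$, then $S\ge B$.** For $n\le C(1+R^2)$ this follows from $S\ge1/(4\eta)$. For larger $n$, one side of $t_1$ contains at least $n/2$ labeled points. By Lemma 3(b), at least $n/4-2$ factors in Lemma 2(d) are at least two. Thus $S\ge2^{n/4-4}\ge B$.

**Step 2: The influence of the second threshold.** Suppose $J_2=(q,p)$ is longer than $\eta$, and let $u_2$ be its leftmost pool point. The initialization gives $q\ge0.45R$. Move $t_2$ within $J_2$ so that $\mu_L(u_2)=s_L[y'](u_2)$. We claim that
$$b_{t_2}(u_2)\ge(1+c_1)\,b_{t_2}(v)\qquad\text{for unlabeled }v\in[0,0.4R].$$
If $t_2<u_2$, Lemma 2(c) and (10) give $b_{t_2}(u_2)\ge c\gamma_q/(\varepsilon\omega)$ and $b_{t_2}(v)\le C\gamma_q/\omega$, which suffices.

If $t_2>u_2$, compute angles with respect to $L-p$. Lemma 2(a,b) and (6) give
$$b_{t_2}(v)\le b_{t_2}(u_2)\,\frac{r(v,u_2)\sin\theta(u_2,p)}{\sin\theta(v,p)}\le b_{t_2}(u_2)\Big(1+\frac{\tan^2\theta(v,u_2)}{\sin^2\theta(u_2,p)}\Big)^{-1/2}.$$
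The claim again follows from (10).

Applying (8) at $u_2$, the error term associated with $t_1$ therefore satisfies
$$A(v)\le\frac{\mu_L(u_2)+2b_{t_1}(u_2)}{1+c_1}+2B\qquad(v\le0.4R). \tag{11}$$

**Step 3: Entering the trap.** Write $s_n=s_{L_{n-1}}[y](x_n)$. We prove for $n\ge\tau$ that
$$|x_n-t_1|\le R/40\qquad\text{and}\qquad s_n\le C_1S(L_n), \tag{12}$$
where $C_1\ge4$.

Let $x=x_\tau$ and $L=L_{\tau-1}$, so that $|x-t_1|\le\eta$. We have $b_{t_1}(u_2)\le b_{t_1}(x)$. For $x>t_1$ this is Lemma 2(b). For $x<t_1$, the right endpoint of $J_1$ is within $\eta$ of $x$, and the inequality follows from Lemma 2(c) and (10).

Since $\mu_L(u_2)\le\mu_L(x)\le s_\tau$, (8) and (11) give
$$s_\tau\le4b_{t_1}(x)+\frac{s_\tau}{1+c_1}+2B.$$
Now $b_{t_1}(x)\le S(L_\tau)$, so Step 1 proves (12) at time $\tau$.

**Step 4: Staying in the trap.** Assume (12) up to time $n$. Let $L=L_n$ and $S=S(L)$.

For pool points with $|v-t_1|\ge R/20$, (5) and (10) give $\mu_L(v)\le Cs_n/\omega\le CS/\omega$. This includes $u_2$. For $|v-t_1|\ge R/40$, Lemma 2(c) gives $b_{t_1}(v)\le CS/\omega$. By (11), $A(v)\le CS/\omega$ for $v\le0.4R$. Together with (8), these bounds show that $\mu_L(v)\le CS/\omega$ whenever $|v-t_1|\ge R/40$.

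On the other hand, Lemma 5, (9), (10) and Proposition 1 give
$$M(L)\ge\frac{cS}{\varepsilon\omega}-\frac{CS}{\omega}.$$
For small $\varepsilon$, the next query is therefore within $R/40$ of $t_1$, and $A(x_{n+1})\le M(L)/2\le s_{n+1}/2$. By (8),
$$s_{n+1}\le4b_{t_1}(x_{n+1})\le4S(L_{n+1}).$$
This proves (12). Hence $J_2$ receives no query from time $\tau$ to time $c_0/\Delta$. ∎

## Appendix C. Arbitrary bandwidths (Proof of Theorem 2)

Put $\lambda=\log N$ and $a=Nh=N/R$, and take $N$ large. With probability tending to one, the rescaled pool has the following properties for every $h$.

- **(P1)** All spacings, including those at the boundary, are at most $\delta=3\lambda/a$.
- **(P2)** An interval of length $\ell$ contains at most $(a\ell+2)\lambda$ pool points.
- **(P3)** Pool points that are not all equal satisfy $|x+x'-2x''|\ge RN^{-4}$.

These follow from union bounds in the original units, over spacings, cells of length $1/N$, and triples, respectively. If $R\ge1$, then (P3) and Proposition 1 imply, for $L\subset\mathcal X$ and distinct unlabeled pool points,
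$$1/r_L(u,v)\ge1+N^{-9}/2,\qquad \sin\theta_L(u,v)\ge N^{-5}. \tag{13}$$

### C.1 The cost of exploration

Let $D=\max(50\sqrt\lambda,2\delta)$.

**Lemma 6.** *Suppose $R\ge10D$. For every target, the labeled points remain $D$-separated up to and including the first time $n_0$ at which all gaps are shorter than $10D$. At that time $M\le1$ and $\|f\|^2\le2N$.*

*Proof.* The initial set is $D$-separated. For any $D$-separated set, the off-diagonal row sums of the kernel matrix are at most $3\zeta$, where $\zeta=e^{-D^2/2}$. This gives the norm bound.

Let $u$ be an unlabeled pool point, and let $\kappa_1>\kappa_2$ be its kernel values with the ends of its gap. Then
$$|f(u)|=\kappa_1\pm\kappa_2+O(\zeta\kappa_1),\qquad 1-\sigma_L(u)^2=\kappa_1^2+\kappa_2^2+O(\zeta\kappa_1^2).$$
By (P3), $\kappa_2\le(1-N^{-4})\kappa_1$ and $1-\kappa_1\ge N^{-9}$. Also $\kappa_2\le e^{-D^2/8}\le N^{-300}$.

If $\kappa_1\le N^{-6}$, then $\mu_L(u)\le(1-\kappa_1N^{-4}/2)(1+3\kappa_1^2)$. Otherwise,
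$$\mu_L(u)^2=\frac{1-\kappa_1}{1+\kappa_1}+O(N^{-200}).$$
In both cases $\mu_L(u)\le1-N^{-5}\kappa_1$.

Points within $D$ of $L$ thus have score at most $1-N^{-5}\zeta$. A gap of length at least $10D$ contains a pool point at distance at least $4D$ from $L$. Its score is at least $1-3e^{-8D^2}$, which is larger. The next query therefore preserves the separation. ∎

No threshold is located by time $n_0\ge R/(20D)$. So every nonconstant target in $\mathcal Y_k$ satisfies
$$T_h(y)\ge c\min(R,N)/\lambda. \tag{14}$$
This bound is trivial if $R<10D$.

### C.2 The cost of the trap

We now prove the lower bound $\min(N,a^4)/\lambda^C$. It follows from (14) if $a\le N^{1/5}$, and from Theorem 1 if $h\ge C_0\sqrt{3\lambda/N}$. So assume $N^{1/5}\le a\le C\sqrt{N\lambda}$, and set
$$w=\delta\lambda^7,\qquad n_*=\Big\lfloor\min\Big\{\frac1{\lambda w^4},\ \frac R{\lambda w},\ \frac{R^2}{\lambda^2}\Big\}\Big\rfloor,\qquad B=\sqrt{n_*+1}.$$
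Then $n_*\ge\min(N,a^4)/\lambda^{34}$. Only times up to $n_*$ are considered. By Proposition 1,
$$r_L(u,v)\le\xi:=\exp\big(-c\lambda^2(1+n_*w^2)\big)\qquad\text{if }|u-v|\ge R/40. \tag{15}$$

We construct the target adaptively. Until time $n_0$, answer according to thresholds next to $R/4$ and $3R/4$. We may assume $n_0<n_*$. Let $J_1,J_2$ denote the two current gaps with oppositely labeled ends.

After time $n_0$, a query outside these gaps receives the common label of its labeled neighbors. A query $x\in J_i$ receives $\operatorname{sign}f(x)$ if $|f(x)|>1/2$. Otherwise it receives the label that leaves the shorter $J_i$. This rule is used until the first time $\tau$ at which some $|J_i|\le w$. If that does not happen by time $n_*$, we are done.

Steps 1–3 prove by induction that, for $n_0\le n<\tau$,
$$\|f\|+M\le e^{\lambda^3}. \tag{16}$$
Under (16), Lemma 4 applies with $\ell=w$ on the closure of $J_i$, whenever $|f|\le5$ at its pool points.

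**Step 1: The score controls both thresholds.** Put $W_i=\min_{J_i}1/\sigma_L$. We claim that $W_i\le2M$. Otherwise $|f|\le1+M\sigma_L\le3/2$ at the pool points of $J_i$. Lemma 4 then gives a pool point in $J_i$ with $|f|\le1/2$. Its score is at least $W_i/2>M$, which is impossible.

Choose $t_i\in J_i\setminus\mathcal X$ with $1/\sigma_L(t_i)\le3W_i/2$. By Lemma 2(b),
$$b_{t_i}(u)\le\tfrac32W_i\,r_L(t_i,u)\le3M\,r_L(t_i,u). \tag{17}$$

**Step 2: A very large score forces a gap to halve.** Suppose $M\ge N^{11}$, and let $x$ be the query. By (8), (15) and (17), $x$ is within $R/20$ of one threshold, say $t_1$. Within that distance, the error term in (8) is at most
$$A_0:=6\xi M+B\le2N^{-10}M.$$
Thus $M\le3W_1+A_0$, so $W_1\ge M/4$. Hence $|f|\le5$ at the pool points of $J_1=(q,p)$, and Lemma 4 applies.

We claim that $x\in J_1$ and $|f(x)|\le1/2$. Take $y(p)=1$. By symmetry, it suffices to exclude two cases. If $x>p$, let $u$ be the last pool point of $J_1$. If $x\in J_1$ and $f(x)>1/2$, let $u$ be the pool point preceding $x$. In both cases Lemma 4 gives $f(u)>0$, and $u\in J_1$.

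Move the first threshold into $(q,u)$. By (8), Lemma 2(b) and (13),
$$\mu_L(u)\ge2b(u)-A_0\ge\frac{M-A_0}{r_L(u,x)}-A_0>M.$$
This contradiction proves the claim. The answer therefore at least halves $J_1$.

**Step 3: Closing the induction.** The value $s_L[y](x)$ of a query is at most $3M$ inside the $J_i$, by the answering rule. Outside them it is at most $12M+B$, by (17). So (5) and (13) give
$$M(L_{n+1})\le N^6\big(M(L_n)+1\big).$$
By Step 2, at most $2\log_2(10D/w)+2\le C\lambda$ steps have $M\ge N^{11}$. Hence $M\le e^{C\lambda^2}$, and (1) gives $\|f\|\le e^{C\lambda^2}$. This proves (16).

**Step 4: Entering the trap.** Say that $J_1$ becomes short at time $\tau$, and let $M_*=M(L_{\tau-1})$. We now fix the target. Take $t_2$ as in Step 1 for $L_{\tau-1}$, and take any $t_1\notin\mathcal X$ in the new $J_1$. This target belongs to $\mathcal Y_3$ and agrees with all earlier answers.

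As long as queries stay within $R/20$ of $t_1$, (4) and (15) show that $\sigma(t_2)$ loses at most a factor of two in total. The error term for $t_1$ in (8) is then everywhere at most
$$A_*:=12M_*+B\le13e^{\lambda^3}.$$
At the query $x_\tau$, (8) and (17) give $M_*\le2S(L_\tau)+6\xi M_*+B$. Therefore
$$A_*\le48\big(S(L_n)+B\big) \tag{18}$$
holds at $n=\tau$.

**Step 5: Staying in the trap.** Assume (18), and assume that all queries since time $\tau$ were within $R/20$ of $t_1$. Lemma 5 and Proposition 1 give $M\ge V-A_*$, where
$$V=\tfrac12S\,\big(e^{(j+1)w^2}-1\big)^{-1/2}.$$
Here $j\le n$, with $j=0$ in case (i). Lemma 2(d) and Proposition 1 also give
$$S\ge\frac14\prod_{i=1}^{\max(j,1)}\max\Big(1,\frac1{w\sqrt i}\Big). \tag{19}$$

Suppose $(j+1)w^2\le10^{-8}$. Then $V\ge S/(3w\sqrt{j+1})\ge3000S$. Using the first factor of (19) when $j\le1$, and the first two otherwise, also gives $V\ge c/w^2\ge3000B$. By (18), $V\ge10A_*$.

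Suppose instead that $(j+1)w^2>10^{-8}$. Then (19) gives $S\ge e^{c/w^2}$. Since $n_*w^2\le1/(\lambda w^2)$ and $1/w\ge N^{1/6}$, we get $V\ge e^{c/w^2}\ge10A_*$, with a smaller $c$.

In both cases $M\ge0.9V$. For $|v-t_1|\ge R/20$, Lemma 2(c) and (15) give
$$\mu_L(v)\le4\xi S+A_*\le V/5,$$
because $V\ge\tfrac12Se^{-(n_*+1)w^2/2}$. The next query is thus within $R/20$ of $t_1$. Moreover, $S(L_{n+1})\ge(M-A_*)/2\ge A_*$, so (18) persists.

Hence $J_2$ receives no further query up to time $n_*$, and $t_2$ is not located. Together with (14), this proves the lower bound. ∎

### C.3 The matching upper bound

Now let $n_*=\lceil\lambda^{10}(R+a^4)\rceil$. We may assume $n_*<N$, which implies $\lambda^{10}\le a\le N^{1/4}$. Put $\rho=a\lambda^2\sqrt{n_*}$, so that $\rho\le R/\lambda^3$. Move each threshold to the midpoint of its two adjacent pool points, which changes no label.

**Step 1: A threshold has limited range.** Let $t$ be any midpoint of consecutive pool points. Order $L\subset\mathcal X$ by its distances $d_1\le d_2\le\cdots$ from $t$. By (4) and Proposition 1,
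$$\sigma_L(t)^2\ge\prod_j\big(1-e^{-d_j^2/j}\big).$$
For $j<4\lambda$, each factor is at least $N^{-9}$, by (P3). For $j\ge4\lambda$, (P2) gives $d_j\ge j/(4a\lambda)$. Since $-\sum_{j\ge1}\log(1-e^{-jx})\le\pi^2/(6x)$, we obtain $\sigma_L(t)\ge e^{-Ca^2\lambda^2}$.

For $|L|\le n_*+1$, correlations at distance at least $\rho$ are at most $e^{-a^2\lambda^4/3}$. Lemma 2(b) therefore gives
$$b_{L,t}(u)\le e^{Ca^2\lambda^2}\ \text{ everywhere},\qquad b_{L,t}(u)\le N^{-2}\ \text{ if }|u-t|\ge\rho. \tag{20}$$

**Step 2: The maximum score becomes small.** By (P2), at most $3kn_*/\lambda^2$ pool points lie within $\rho$ of a threshold.

Let $U=[-\lambda\sqrt{n_*},\,R+\lambda\sqrt{n_*}]$. The function $\mathcal G(y\mathbf 1_U)$ has squared norm at most $|U|$. By (1), its normalized residual exceeds $1/8$ at no more than $64|U|=o(n_*)$ queries. By (7), the normalized residual of $\mathcal G(y\mathbf 1_{U^c})$ is at most $N^{-2}$ on the pool.

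It follows from (3) and (20) that $M(L_n)<1/4$ for some $3\le n<n_*$. Fix $L=L_n$. Then $3/4\le|f|\le5/4$ on the whole pool.

Expanding $f$ by (4) gives
$$|f(u)|\le\sum_js_{L_{j-1}}[y](x_j)\,r_{L_{j-1}}(u,x_j).$$
By (8) and Step 1, this is less than $1/2$ if $u$ is at distance at least $\rho$ from $L$. So all gaps are shorter than $3\rho$, and each contains at most one threshold.

**Step 3: All thresholds are located.** Suppose that a gap containing a threshold also contains a pool point. Its closure contains consecutive pool points $u'<u''$ at which $f$ has the signs of the left and right endpoint labels, respectively. At least one is unlabeled, and by symmetry we take it to be $u''$. Move the threshold to their midpoint $t$, obtaining a target $y'$, and put $L'=L\cup\{u',u''\}$. By (5), (8), (13) and (20), we have $\gamma_{u''}\le N^5$ for the set $L'$.

We bound $\|I_{L'}\psi_t\|$ using (1), adding points in a convenient order. First add all points to the right of $t$. There $\psi_t=\mathcal G\mathbf 1_{(-\infty,t)}$, so each normalized residual is at most $\sqrt N$, by (7). Next add $u'$, and then the remaining points on the left.

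By Lemma 2(a), adding points on the left can only increase $\gamma_{u''}$. Every intermediate set containing $u'$ therefore has strength at most $2N^5$, by Lemma 2(d). By Lemma 2(c) and (13), the normalized residuals at $u'$ and all later points are at most $2N^{10}$. Thus
$$\|I_L\psi_t\|\le\|I_{L'}\psi_t\|\le N^{11}.$$

Let $g=I_L\mathcal Gy'\pm2I_L\psi_t$, with the sign from (3). By (1) and (7), $\|g\|\le N^{12}$. Applying (20) to the other thresholds, both for $L$ and for the empty set, gives $|f-g|\le4kN^{-2}$ on $[t-1,t+1]$.

Since $a\ge\lambda^{10}$, Lemma 4 applies to $g$ with $\ell=1$ and $\Lambda=12\lambda$. It gives $|f(u')-f(u'')|<1/2$. But these two values have opposite signs and magnitudes at least $3/4$, a contradiction. Hence $T_h(y)\le n_*$. ∎
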